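# Computational complexity of mutual information in generalised linear models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Mutual information quantifies how much data $\mathbf y$ reveal about an unknown $\mathbf x$. It is the standard objective in Bayesian experimental design (Lindley, 1956), both for fixed designs (Ryan, 2003) and for adaptive design policies (Foster et al., 2021). It is given by

$$I(\mathbf x;\mathbf y)=\mathbb E_{p(\mathbf x,\mathbf y)}[\imath(\mathbf x,\mathbf y)],\qquad \imath(\mathbf x,\mathbf y)=\log\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)}. \tag{1}$$

Foster (2021) analyses its estimation when the likelihood is explicit. Under moment conditions, nested and contrastive estimators converge at the cube-root rate in the budget, and the multilevel estimator of Goda et al. (2020) converges at the square-root rate. These rates conceal exponentially large constants: the leading bias coefficient has magnitude half a $\chi^2$-divergence, which is at least $(e^{I}-1)/2$. Limitations of sample-based methods (McAllester and Stratos, 2020) do not show that this cost is necessary. An algorithm can exploit the formula for the model, as Laplace approximations (Beck et al., 2018) and annealing (Brekelmans et al., 2022) do.

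We determine which generalised linear models admit a polynomial-time estimator. Fix a scalar prior and a scalar likelihood that meet the regularity conditions of Section 2, and let the input be an adaptive design policy, given as a circuit. If the prior and likelihood are both log-concave, mutual information can be estimated to additive error in polynomial time. *In every other case* the problem is equivalent to estimating the output entropy of an arbitrary Boolean circuit. It then has a polynomial-time algorithm if and only if every problem with a statistical zero-knowledge proof has one.

For discrete priors of finite entropy, hardness does not need adaptivity. Under the learning with errors assumption, no efficient algorithm can distinguish a fixed design that reveals almost everything from one that reveals almost nothing.

The closest earlier hardness results concern the entropy of circuits (Goldreich and Vadhan, 1999; Goldreich et al., 1999) and of polynomial maps (Dvir et al., 2011). There are related results for Bayesian decisions based on a sampler (Liu, 2026) and for posterior sampling with a neural prior (Gupta et al., 2024). In these works the hard function is built into the model. Here the prior is a fixed product measure, and the policy reaches $\mathbf x$ only through noisy observations of affine forms. Hardness of inference would not suffice for our purpose, since a one-way permutation is hard to invert but has a known mutual information.

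## 2 Generalised linear models and circuit entropy

Let $\mathbf x=(x_1,\dots,x_d)$ have i.i.d. coordinates with law $\mu$. Let $\ell(y|u)$ be a likelihood with a real parameter $u$, on an outcome space $\mathcal Y$ that is finite or equal to $\mathbb R$. A policy $\pi$ chooses the design $(\mathbf a_t,c_t)$ from $y_1,\dots,y_{t-1}$, giving the explicit likelihood

$$p(\mathbf y|\mathbf x)=\prod_{t=1}^T\ell\big(y_t\,\big|\,\langle\mathbf a_t,\mathbf x\rangle+c_t\big). \tag{2}$$

We write $I(\pi)=I(\mathbf x;\mathbf y)$. The policy has *size* $s$ if $d,T\le s$ and each design is computed by a Boolean circuit with at most $s$ gates. The circuit reads earlier outcomes in fixed point, with $s$ bits on each side of the point, and outputs rationals in $[-s,s]$. A *batch* is a group of experiments whose designs depend only on earlier groups. A design with one batch is *static*.

The model $(\mu,\ell)$ is fixed, and constants $C,c>0$ and polynomials may depend on it. We call the model *regular* if the following hold.

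* **(R1)** $\mu$ has a finite fourth moment and is not a point mass. In time $\mathrm{poly}(1/\delta)$ we can list a finitely supported rational law $\mu_\delta$ at Wasserstein distance $W_2(\mu,\mu_\delta)\le\delta$.
* **(R2)** $\ell$ is positive, bounded and not constant in $u$, and $\mathrm{KL}\big(\ell(\cdot|u)\,\|\,\ell(\cdot|u')\big)\le C(u-u')^2$.
* **(R3)** On $|y|,|u|\le R$, the function $\log\ell$ is $\mathrm{poly}(R)$-Lipschitz and can be evaluated to $k$ bits in time $\mathrm{poly}(R,k)$. If $\mathcal Y=\mathbb R$, then $\mathbb E[|y|^c\,|\,u]\le C(1+|u|)$ for some $c>0$.

By clipping, we may take the atoms of $\mu_\delta$ to be $\mathcal O(1/\delta)$ in magnitude. The model is *log-concave* if $\mu$ has a log-concave density and $u\mapsto\ell(y|u)$ is log-concave for every $y$.

Gaussian, logistic and probit regression with Gaussian, Laplace or uniform priors are regular and log-concave. A binary or spike-and-slab prior, Student-$t$ noise, or random label flips preserve regularity and destroy log-concavity.

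To *estimate* a quantity is to return it to within $\varepsilon$ with probability at least $2/3$. Polynomial time means polynomial in the size of the input and in $1/\varepsilon$. The *circuit entropy problem* is to estimate $H(f(U))$, where $f$ is a Boolean circuit and $U$ is a uniform input.

Let SZK be the class of promise problems with statistical zero-knowledge proofs, and BPP the class solvable in randomised polynomial time. SZK contains graph isomorphism and quadratic residuosity (Sahai and Vadhan, 2003). Goldreich and Vadhan (1999) proved that it is SZK-complete to decide which of two circuits has the larger entropy, given a gap of one bit. An entropy estimator solves this problem. Conversely, comparing $k$ independent copies of $f$ with uniform distributions locates $H(f(U))$ to within $\mathcal O(1/k)$. Thus circuit entropy can be estimated in polynomial time if and only if SZK = BPP.

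**Theorem 1 (Dichotomy).** *Let $(\mu,\ell)$ be regular.*

1. *If the model is log-concave, $I(\pi)$ can be estimated in polynomial time.*
2. *Otherwise, estimating $I(\pi)$ is equivalent to the circuit entropy problem under randomised polynomial-time Turing reductions. It is possible in polynomial time if and only if* SZK = BPP.

*Proof.* The first part is Theorem 2. The two reductions are Proposition 3 and Theorem 4. □

## 3 Upper bounds

For log-concave models, we replace the inner loop of nested Monte Carlo by an existing integration algorithm. Applegate and Kannan (1991) integrate a log-concave function on a cube to within a factor $1\pm\varepsilon$. Their running time is polynomial in the dimension, the side length, the Lipschitz constant of the logarithm, $1/\varepsilon$ and the logarithm of the inverse failure probability. Kook and Vempala (2024) give faster algorithms.

**Theorem 2 (Log-concave models).** *For a regular log-concave model, $I(\pi)$ can be estimated in time $\mathrm{poly}(s,1/\varepsilon)$.*

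*Proof.* We first simplify the prior. Let $\sigma$ be a small inverse polynomial in $s/\varepsilon$, and let $g$ be the density of $\mu*N(0,\sigma^2)$. It is log-concave and $\sigma^{-2}$-Lipschitz, and replacing $\mu$ by $\mu_\delta$ changes it by at most $\delta\sigma^{-2}$. We can therefore find an interval $J$ with $\{g\ge2\sigma\}\subseteq J\subseteq\{g\ge\sigma\}$. By the fourth moment bound, the endpoints of $J$ are $\mathrm{poly}(1/\sigma)$ in magnitude, and $g$ has mass $\mathcal O(\sigma^{4/5})$ outside $J$.

On $J$ the function $\log g$ is $\sigma^{-3}$-Lipschitz. Evaluate it to within $\sigma$ on a grid of mesh about $\sigma^4$, and take the least concave majorant of the values. This is within $\mathcal O(\sigma)$ of $\log g$ and has slopes $\mathrm{poly}(1/\sigma)$. Its normalised exponential $\nu$ has a bounded fourth moment and is within $\mathcal O(\sigma^{4/5})$ of $g$ in total variation. Hence $W_2(\mu,\nu)=\mathcal O(\sigma^{1/5})$. Comparing both priors with $\mu_\sigma$ through Lemma 8 shows that we may use the prior $\nu$, at a cost of $\varepsilon/4$.

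Next we bound the variance of $\imath$. Let $q(\mathbf y)$ be a product of Cauchy densities, or uniform if $\mathcal Y$ is finite. Since $\ell$ is bounded,

$$\imath\le\log\frac{C^T}{q(\mathbf y)}+\log\frac{q(\mathbf y)}{p(\mathbf y)}. \tag{3}$$

The first term has a polynomial second moment by (R3). By Markov's Inequality, the second term exceeds $t$ with probability at most $e^{-t}$, and so does $-\imath$. Thus $\mathbb E[\imath^2]\le\mathrm{poly}(s/\varepsilon)$, and it suffices to average $\imath$ over polynomially many samples.

With probability $0.99$, all sampled outcomes lie in $[-R,R]$ for a polynomial $R$. Once $\mathbf y$ is fixed the designs are constants, so $\mathbf x\mapsto\nu^{\otimes d}(\mathbf x)p(\mathbf y|\mathbf x)$ is log-concave on $J^d$. Its logarithm has a polynomial Lipschitz constant. The Applegate–Kannan algorithm therefore gives each $\log p(\mathbf y)$ to within $\varepsilon/4$.

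Finally, piecewise constant approximations let us draw the samples within any inverse polynomial total variation distance. By (R3), rounding them to a fine grid that refines the grid read by $\pi$ changes $\imath$ negligibly. □

**Proposition 3 (Reduction to circuit entropy).** *For every regular model, estimating $I(\pi)$ reduces in polynomial time to the circuit entropy problem.*

*Proof.* By Lemma 8 we may use the prior $\mu_\delta$, with $\delta$ inverse polynomial. Let $\tilde{\mathbf y}$ be $\mathbf y$ read with $s'\ge s$ bits on each side of the point, where $2^{s'}>R$. On any grid cell inside $[-R,R]^T$ the designs are constant, and $\log p(\mathbf y|\mathbf x)$ varies by at most $\mathrm{poly}(s,R,1/\delta)2^{-s'}$. On these cells, the information densities of $(\mathbf x,\mathbf y)$ and $(\mathbf x,\tilde{\mathbf y})$ differ by at most twice this amount.

The remaining cells have probability $\mathrm{poly}(s/\delta)R^{-c}$. Both information densities are at most $-\log p(\mathbf x)$ and have exponential lower tails, so their second moments are polynomial. By the Cauchy–Schwarz Inequality, polynomial $R$ and $s'$ bring $I(\mathbf x;\mathbf y)$ within $\varepsilon/4$ of

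$$I(\mathbf x;\tilde{\mathbf y})=H(\mathbf x)+H(\tilde{\mathbf y})-H(\mathbf x,\tilde{\mathbf y}). \tag{4}$$

A polynomial-size circuit samples $(\mathbf x,\tilde{\mathbf y})$ within any inverse polynomial total variation distance. Lemma 7 controls the effect on the three entropies. □

## 4 Models that are not log-concave

The reduction in the other direction has two stages. The policy first obtains affine forms of $\mathbf x$ whose posteriors are nearly fair bits. It then evaluates a circuit on those bits while learning only the output. The second stage follows the idea of a randomised encoding (Ishai and Kushilevitz, 2000).

Both stages use *probes*. A probe of an affine form $\xi$ has the value

$$v=\xi(\mathbf x)+G,\qquad G\sim N(0,1), \tag{5}$$

with a fresh $G$ each time. The policy does not see $v$. It makes one batch of ordinary observations at affine functions of $v$, and Lemma 9 turns these into a *readout* $\hat v$. The readout is *accurate* if $|\hat v-v|\le\delta$, for a chosen precision $\delta\le1$.

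In the *ideal experiment* the variables $G$ are exactly Gaussian. We will later build them from spare coordinates of $\mathbf x$. Let $\mathcal F$ be the $\sigma$-field generated by all outcomes and probe values so far. A readout depends on $\mathbf x$ only through $v$. Hence, whatever $\ell$ is, a probe multiplies the posterior given $\mathcal F$ by $\exp(-(v-\xi)^2/2)$.

**Theorem 4 (Reduction from circuit entropy).** *Suppose the model is regular and not log-concave. Let $f$ be a NAND circuit of depth $D$ with at most $K$ inputs, gates and outputs in total, and let $0<\varepsilon<1$. In time $\mathrm{poly}(K/\varepsilon)$ we can construct a policy $\pi$, and a policy $\pi'$ that extends it by one batch, such that*

$$\big|I(\pi')-I(\pi)-H(U\,|\,f(U))\big|\le\varepsilon. \tag{6}$$

*Both policies use $\mathcal O(D+\log(K/\varepsilon))$ batches.*

If $f$ has $n$ inputs, then $H(f(U))=n\log2-H(U|f(U))$, so this is the reduction required by Theorem 1.

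*Proof.* Set $\eta=c(\varepsilon/K)^2$ with $c$ small, and

$$\begin{gathered}r=\lceil4\log(K/\eta)\rceil,\qquad J=K(r+1),\qquad N=\lceil J/\eta\rceil^2,\\ M=K+J(N+2),\qquad g=\lceil4J/\eta\rceil,\qquad \rho=\eta/(gJM).\end{gathered} \tag{7}$$

*The policy.* Run the procedure of Proposition 12 with parameters $M,\rho,\eta$. It returns affine forms $\zeta_1,\dots,\zeta_M$, and we put $B_i=\mathbf 1\{\zeta_i\ge1/2\}$. If it aborts, we set every $\zeta_i=0$. After any abort, $\pi$ uses zero designs. The bits $\mathbf B=(B_1,\dots,B_n)$ serve as the input wires.

Process the gates layer by layer, making $r$ trials for each gate. Suppose the gate has input wires $B,B'$. A trial takes $N+2$ unused bits $Z,Z',Z_1,\dots,Z_N$ and forms

$$S=B+B'+V,\qquad V=Z+2Z'+4(Z_1+\dots+Z_N). \tag{8}$$

The policy probes $gS$, with each bit represented by its form $\zeta_i$, and decodes $S$ as the integer nearest to $\hat v/g$. It selects a trial whose decoded value is $3$ modulo $4$, and takes that trial's $Z'$ as the output wire of the gate. If there is no such trial, it aborts. At the end it probes $g$ times each output wire of $f$ and decodes a string $\hat f$. These steps use at most $J$ probes.

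The number of coordinates used so far, the number of probes and all coefficients are $\mathrm{poly}(K/\varepsilon)$. Let $\tau\le\eta$ be an inverse polynomial, to be fixed below. By Markov's Inequality and Lemma 9, we can make all readouts accurate with probability $1-\tau$, at polynomial cost.

*Exact bits.* Suppose first that the $B_i$ are independent fair bits, independent of the earlier outcomes, and that the probes act on them directly. If $S\equiv3\pmod4$, then $Z+2Z'=3-B-B'$, so $Z'=\mathrm{NAND}(B,B')$. Since $V$ is uniform modulo $4$, each trial has this property with probability $1/4$, independently of the others. By (7), with probability $1-\mathcal O(\eta)$ there is no abort and no decoding error. In that case the output wires and $\hat f$ both equal $f(\mathbf B)$.

The mass function of $V$ is unimodal with maximum at most $N^{-1/2}/4$. Shifting $V$ by $0$, $1$ or $2$ therefore moves its law by at most $N^{-1/2}$ in total variation. Given $\mathbf B$ and all earlier observations, the law of $S$ is a mixture of these shifts. Replacing every $S$ by an independent copy of $V$ thus costs at most $JN^{-1/2}\le\eta$, and it makes the trials independent of $\mathbf B$. Consequently

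$$\mathrm{TV}\big((\mathbf B,\mathbf y,\hat f),\ (U,\mathbf y^*,f(U))\big)=\mathcal O(\eta), \tag{9}$$

where $U$ is uniform and $\mathbf y^*$ is conditionally independent of $U$ given $f(U)$. Here $\mathbf y^*$ is generated by probing the copies of $gV$ and then the coordinates of $gf(U)$.

*The ideal experiment.* With probability at least $1-\eta-\tau$, the conclusion (21) of Proposition 12 holds. Condition on $\mathcal F$ at that time. For every later history, using the $B_i$ in place of the $\zeta_i$ moves the mean of a probe by at most $4g\sum_i|\zeta_i-B_i|$. The joint law of the coordinates and outcomes therefore moves by at most $4gJM\rho=4\eta$. The law of $(B_1,\dots,B_M)$ is within $M\rho\le\eta$ of uniform. So (9) also holds in the ideal experiment.

*The actual experiment.* Replace each $G$ by the standardised sum of $N'$ spare coordinates. By (R1), the standardising constants can be computed to any inverse polynomial accuracy. For i.i.d. variables with a finite third moment, such a sum can be coupled to a standard Gaussian with mean absolute error $\mathcal O(N'^{-1/2})$ (Goldstein, 2010).

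By (R2) and Pinsker's Inequality, $u\mapsto\ell(\cdot|u)$ is Lipschitz in total variation. The number of observations and their slopes in $G$ do not depend on $N'$. A polynomial $N'$ therefore changes the joint law of $\mathbf y$ and the non-spare coordinates by at most $\tau$. This defines $\pi$, and (9) holds for it. As $\hat f$ is a function of $\mathbf y$, Lemma 7 gives

$$\big|H(\mathbf B|\mathbf y)-H(U|f(U))\big|=\mathcal O(K\eta+\sqrt\eta). \tag{10}$$

*The extra batch.* Take $u_0,u_1$ from the proof of Lemma 9. For each $i\le n$, the policy $\pi'$ makes $r'=\lceil C\log(K/\eta)\rceil$ observations at $u_0+(u_1-u_0)\zeta_i$. Call these outcomes $\mathbf y'$. Since $\mathbf B$ is a function of $(\mathbf x,\mathbf y)$,

$$I(\pi')-I(\pi)=H(\mathbf B|\mathbf y)-H(\mathbf B|\mathbf y,\mathbf y')+I(\mathbf x;\mathbf y'|\mathbf y,\mathbf B). \tag{11}$$

Compare the law of $\mathbf y'$ given $(\mathbf x,\mathbf y)$ with the law obtained by using $B_i$ in place of $\zeta_i$. By (R2), the expected KL divergence is at most

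$$\kappa=Cr'\sum_{i\le n}\mathbb E[(\zeta_i-B_i)^2]. \tag{12}$$

The comparison law depends only on $\mathbf B$, so the last term of (11) is at most $\kappa$. Under that law, $\mathbf B$ can be recovered from $\mathbf y'$ with error probability at most $\eta$. Under the true law the error probability is at most $\eta+\sqrt\kappa$.

We have $\mathbb E[(\zeta_i-B_i)^4]\le P$ for some $P=\mathrm{poly}(K/\varepsilon)$ that does not depend on $\tau$. The actual and ideal experiments can be coupled to agree, with all readouts accurate, outside an event of probability $2\tau$. Hence $\mathbb E[(\zeta_i-B_i)^2]\le\rho^2+\sqrt{2\tau P}$. Taking $\tau=\min(\eta,\rho^4/P)$ gives $\kappa=\mathcal O(\eta^2)$. Fano's Inequality now bounds the middle term of (11) by $\mathcal O(K\eta+\sqrt\eta)$. With (10), this proves (6). □

Even ranking two policies is hard. Given circuits $f_0,f_1$ with the same number of inputs, run $\pi_0'$ and $\pi_1$ on disjoint coordinates, and compare this with $\pi_0$ and $\pi_1'$. The difference in information is $H(f_1(U))-H(f_0(U))$ up to $2\varepsilon$. It is therefore SZK-hard to pick the better of two policies whose values differ by at least half a nat.

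Also, few batches are needed. Comparing entropies of cubic maps over $\mathbb F_2$, which have logarithmic depth, is already as hard as quadratic residuosity (Dvir et al., 2011). That hardness carries over to policies with logarithmically many batches.

## 5 Static designs

For discrete priors, we obtain a much larger gap with no adaptivity. We use the *learning with errors* (LWE) assumption with polynomial modulus. For an integer constant $h\ge2$, let $q$ be the least prime above $k^h$, and let $m,d$ be polynomial in $k$. Draw $F\in\mathbb Z_q^{m\times k}$ and $W\in\mathbb Z_q^{k\times d}$ uniformly, and let $E$ have independent rounded $N(0,k)$ entries. The assumption is that, for every $h$, no randomised polynomial-time algorithm distinguishes

$$A=FW+E \bmod q \tag{13}$$

from a uniform matrix with non-negligible advantage. It follows from the quantum hardness of approximating worst-case lattice problems to polynomial factors (Regev, 2009). The use of (13) to destroy information comes from lossy functions in cryptography (Peikert and Waters, 2008; Goldwasser et al., 2010).

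**Theorem 5 (Static designs with a discrete prior).** *Suppose the model is regular and $\mu$ is discrete with finite entropy $H(\mu)$. Fix $0<\varepsilon<H(\mu)/2$. Under LWE, no randomised polynomial-time algorithm distinguishes static designs with $I\le\varepsilon d$ from static designs with $I\ge(H(\mu)-\varepsilon)d$.*

*Proof.* For a list of atoms $\alpha_1,\dots,\alpha_N$, let $z_i$ be a blank symbol if $x_i$ is in the list, and let $z_i=x_i$ otherwise. Since $H(\mu)<\infty$, we can choose the list, with $N\ge2$, so that $H(z_i)\le\varepsilon/2$. Take

$$h=\lceil40N\log N/\varepsilon\rceil+2,\qquad m=hk,\qquad d=\left\lfloor\frac{m\log q}{4\log N}\right\rfloor. \tag{14}$$

Given $A\in\{0,\dots,q-1\}^{m\times d}$, apply Lemma 9 with precision $1$ to each coordinate of the real vector $A\mathbf x$. This is a static design of size $\mathrm{poly}(k)$, and we can make all its readouts accurate with probability $1-1/k$.

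Suppose $A$ is uniform. There are at most $N^{2d}\le q^{m/2}$ non-zero vectors $\mathbf v$ with entries of the form $\alpha_i-\alpha_j$. Each satisfies $\|A\mathbf v\|_\infty\le2$ with probability at most $(C/q)^m$. With probability tending to one, none of them does, and then $\mathbf z$ and accurate readouts determine $\mathbf x$. For large $k$, Fano's Inequality gives

$$H(\mathbf x|\mathbf y)\le H(\mathbf z)+\log2+k^{-1}d\log N\le\varepsilon d. \tag{15}$$

Suppose instead that $A$ is given by (13). With probability tending to one, all entries of $E$ are at most $k$ in magnitude. For $\mathbf v\in\{0,1\}^d$, the residue $A\mathbf v\bmod q$ is determined by $W\mathbf v\bmod q$ and $E\mathbf v$. Each residue has at most $d^m$ possible lifts to the integers. Thus $A\mathbf v$ takes at most $q^k(3d^2k)^m$ values.

Now $\mathbf x$ is a fixed linear combination of $N$ indicator vectors, plus a vector determined by $\mathbf z$. By the Data Processing Inequality,

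$$I\le H(A\mathbf x)\le\frac{\varepsilon d}2+N\big[k\log q+m\log(3d^2k)\big]=\left(\frac\varepsilon2+\frac{16N\log N}{h}+o(1)\right)d. \tag{16}$$

This is at most $\varepsilon d$ for large $k$. An algorithm that separates the two cases would contradict LWE. □

Here $d=\Theta(k\log k)$. If LWE requires time $2^{\Omega(k)}$, then any constant-factor approximation requires time $2^{\Omega(d/\log d)}$. For a finitely supported prior, evaluating $p(\mathbf y)$ by enumeration takes only $2^{\mathcal O(d)}$ likelihood evaluations. The next observation shows that a gap of this size cannot extend to priors with a density.

**Proposition 6 (Priors with a continuous part).** *Let $\mathbf y=A\mathbf x+\mathbf e$ with standard Gaussian noise. Suppose $\mu$ has variance $\sigma^2<\infty$ and a non-zero absolutely continuous part. Then $c_\mu\Delta\le I\le\Delta$, where $\Delta=\frac12\log\det(\mathrm{Id}+\sigma^2AA^\top)$ and $c_\mu>0$.*

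*Proof.* The upper bound holds because Gaussians maximise entropy. Write $\mu=p\nu+(1-p)\nu'$, where $p>0$ and $\nu$ has bounded support and a bounded density. Let $S$ be the set of coordinates drawn from $\nu$, so that $I\ge I(\mathbf x_S;\mathbf y|S,\mathbf x_{S^c})$.

The entropy of a linear image of independent variables does not increase when they are replaced by Gaussians with the same entropies (Zamir and Feder, 1993). Hence $I\ge\mathbb E[\Phi(S)]$, where $\Phi(S)=\frac12\log\det(\mathrm{Id}+\gamma A_SA_S^\top)$ and $\gamma>0$ is the entropy power of $\nu$. As $\Phi$ is submodular and $\Phi(\emptyset)=0$, we have $\mathbb E[\Phi(S)]\ge p\,\Phi(\{1,\dots,d\})\ge p\min(1,\gamma/\sigma^2)\Delta$. □

We do not settle additive estimation for static designs in models that are not log-concave and have a continuous prior. Our hardness results also concern worst-case designs, so particular families of designs may still be tractable.

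## 6 A distillation method for hidden bits

This section proves the technical results used above. The main one is that any failure of log-concavity can be amplified into nearly perfect bits at polynomial cost. The approach is inspired by state distillation (Bravyi and Kitaev, 2005) and fusion (Browne and Rudolph, 2005) in quantum computing. The model is regular throughout. We start with two continuity estimates and the readout.

**Lemma 7 (Continuity of entropy).** *Suppose $(U,Y)$ and $(U',Y')$ are within $\tau$ in total variation, and $U,U'$ take values in a set of size $K$. Then $|H(U|Y)-H(U'|Y')|\le\tau\log K+2\sqrt\tau$.*

*Proof.* Let $t\le\tau$ be the exact distance. The two laws are mixtures that share a component of weight $1-t$. Let $H_0$ be the conditional entropy of this component. Conditioning on the mixture label shows that both conditional entropies lie between $(1-t)H_0$ and $(1-t)H_0+t\log K+h_2(t)$. The binary entropy satisfies $h_2(t)\le2\sqrt t$. □

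**Lemma 8 (Change of prior).** *Suppose $\nu'$ has $K$ atoms and $W_2(\nu,\nu')\le\delta\le1$. For a policy of size $s$, the mutual informations under $\nu$ and $\nu'$ differ by at most $\mathrm{poly}(s)(\sqrt\delta+\delta\log K)$.*

*Proof.* Couple $\mathbf x$ and $\mathbf x'$ coordinatewise and generate $\mathbf y$ from $\mathbf x$. Then $I(\mathbf x;\mathbf y)=I(\mathbf x';\mathbf y)+I(\mathbf x;\mathbf y|\mathbf x')$. The chain rule and (R2) give

$$\mathbb E\,\mathrm{KL}\big(p(\cdot|\mathbf x)\,\|\,p(\cdot|\mathbf x')\big)\le Cs^5\delta^2, \tag{17}$$

which bounds the second term. By Pinsker's Inequality, generating $\mathbf y$ from $\mathbf x'$ instead moves the law of $(\mathbf x',\mathbf y)$ by at most $\mathrm{poly}(s)\delta$. Apply Lemma 7 to $H(\mathbf x'|\mathbf y)$. □

**Lemma 9 (Readout).** *Given $R,\delta,\tau$, there is one batch of observations at affine functions of an unknown $v$, and a decoder, such that $\mathbb P(|\hat v-v|>\delta)\le\tau$ whenever $|v|\le R$. The number of observations, the coefficients and the running time are $\mathrm{poly}(R,1/\delta,1/\tau)$.*

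*Proof.* By (R2), there are rationals $u_0\ne u_1$ and an event with different probabilities under $\ell(\cdot|u_0)$ and $\ell(\cdot|u_1)$. We can take the event to be a single symbol or a half-line with a dyadic endpoint. Its probability is Lipschitz in $u$. So, for some $\gamma>0$, its frequency distinguishes $|u-u_0|\le\gamma$ from $|u-u_1|\le\gamma$, with error exponentially small in the number of observations.

Take a grid of mesh $c\delta$ in $[-R,R]$. For each pair of grid points with $t'-t\ge\delta/2$, apply to $v$ the affine map that sends $t,t'$ to $u_0,u_1$. Use the test to declare $t$ or $t'$ the winner. If $c$ is small and the tests are long enough, the grid point nearest to $v$ wins all its contests with probability $1-\tau$. Any undefeated point is then within $\delta$ of $v$, and we return one. □

For a real random variable $\xi$, let $b\in\{\pm1\}$ be its sign, with a fair coin used at zero, and let $e=\xi-b$. Thus $|e|$ is the distance from $\xi$ to $\{\pm1\}$. We call $\xi$ *$(w,\beta)$-sharp* if

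$$\mathbb E[e^4]\le w^4,\qquad\big|\mathbb E[e;\,b=\pm1]\big|\le w^2,\qquad|\mathbb E[b]|\le\beta. \tag{18}$$

The middle condition is required for each sign. If $\xi$ is $(w,\beta)$-sharp, so is $-\xi$.

**Lemma 10 (Seed).** *Suppose the model is not log-concave, and fix $w_0>0$. There is a batch of observations and probes on finitely many coordinates, an affine form $\xi$ and a compact box $Q$ with the following properties. The outcomes and probe values fall in the interior of $Q$ with positive probability. Whenever they fall in $Q$, the posterior of $\xi$ is $(w_0,0.01)$-sharp. All coefficients are rational.*

*Proof.* Observe each coordinate once at $\alpha x_i+\alpha'$. An outcome $y$ gives the posterior $\nu_y(dx)\propto\ell(y|\alpha x+\alpha')\mu(dx)$. We first arrange that $\nu=\nu_{y_0}$ is not log-concave for some $y_0$. If $\mu$ is not log-concave, take $\alpha=0$. Otherwise, some $\log\ell(y_0|\cdot)$ violates midpoint concavity on an interval. Map a sufficiently short interval inside the support of $\mu$ onto it. The density of $\mu$ is continuous and positive there, so the violation persists.

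Consider the following operation. Take independent real variables $\mathbf t$, reweight their joint law by $\exp(-|A\mathbf t-\mathbf v|^2/2)$, and return the law of an affine form of $\mathbf t$. Let $\mathcal G$ be the set of laws obtained in this way from copies of $\nu$, and let $\mathcal C$ be its weak closure. The set $\mathcal G$ is closed under the operation. The weight is bounded, continuous and positive, so the operation is weakly continuous, and $\mathcal C$ is closed under it too. We claim that $\mathcal C$ contains the uniform law on $\{\pm1\}$.

By the Central Limit Theorem, $\mathcal C$ contains all Gaussians, and hence every $\nu*N(0,\sigma^2)$. Non-degenerate weak limits of log-concave laws are log-concave, so one of these convolutions is not log-concave. Its density $g$ is bounded, continuous and positive, and $g(t_0+t_1)g(t_0-t_1)>g(t_0)^2$ for some $t_0,t_1$.

If $\mathcal C$ contains bounded, continuous, positive densities $g_1,g_2$, it contains their normalised product. To see this, reweight by $\exp(-(t-t')^2/2\sigma^2)$, keep $t$, and let $\sigma\to0$. Thus $\mathcal C$ contains every normalised positive integer power of

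$$r_a(t)=g(t_0+t)\,g(t_0-t)\,e^{-at^2},\qquad a>0. \tag{19}$$

This function is even, and for small $a$ it is not maximised at $0$. If $a<a'$ and $t,t'$ maximise $r_a,r_{a'}$ respectively, then $t'^2\le t^2$. The intervals spanned by the squared maximisers therefore have disjoint interiors for different $a$, so all but countably many are single points. Choose a small $a$ whose only maximisers are $\pm t_*\ne0$. The normalised powers of $r_a$ converge to the uniform law on $\{\pm t_*\}$. Rescaling proves the claim.

Now take a law in $\mathcal G$ close to the uniform law on $\{\pm1\}$, given by $A$, $\mathbf v$ and a form $\xi$. It is the posterior of $\xi$ when every initial outcome is $y_0$ and probes of the rows of $A$ have values $\mathbf v$. By dominated convergence, this posterior is weakly continuous in the outcomes, values and coefficients.

Add a probe of $\xi$ itself, with value $v'$ near $0$. The function $\mathrm{dist}(t,\{\pm1\})^4\exp(-(v'-t)^2/2)$ is bounded and continuous, uniformly for such $v'$. If the chosen law is close enough, we therefore have $\mathbb E[e^4]\le w_0^8$ and $|\mathbb E[b]|\le0.01$ on a neighbourhood of these outcomes, values and coefficients. This implies (18). Choose rational coefficients and a box within that neighbourhood, requiring the outcome $y_0$ itself if $\mathcal Y$ is finite. The interior of the box has positive probability because all densities are positive. □

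The next lemma improves the sharpness by a constant factor with constant probability. Pairing variables of opposite bias stops the bias from doubling at each step.

**Lemma 11 (Fusion).** *There are absolute constants $w_*,C>0$ such that the following holds. Let $\xi_1,\xi_2$ be independent and $(w,\beta)$-sharp, with $w\le w_*$, $\beta\le0.1$ and $\mathbb E[b_1]\mathbb E[b_2]\le w$. Let $v$ be the value of a probe of $(\xi_1-\xi_2)/\sqrt w$. Then $\mathbb P(|v|\le0.05)\ge0.015$.*

*Condition on any value with $|v|\le0.2$, and let $\bar\xi=(\xi_1+\xi_2)/2$ have sign $\bar b$ and error $\bar e$. Then $\mathbb E[\bar e^4]\le0.6w^4$. If $m_\pm$ are within $w^{5/2}$ of $\mathbb E[\bar\xi\,|\,\bar b=\pm1]$, the affine map sending $m_\pm$ to $\pm1$ makes $\bar\xi$ into a $(0.9w,\beta+C\sqrt w)$-sharp variable.*

*Proof.* Put $t=(\xi_1-\xi_2)/\sqrt w$ and $\beta_i=\mathbb E[b_i]$. The probe reweights the law by $\lambda=\exp(vt-t^2/2)$. The density of $v$ is the standard Gaussian density times $\mathbb E[\lambda]$. For $|v|\le0.2$ we have $\lambda\le\exp(0.02)$, $|\lambda-1|\le C|t|$ and $\lambda\le C\exp(-t^2/4)$.

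Suppose $b_1\ne b_2$. Then $|\xi_1-\xi_2|=|\xi_1|+|\xi_2|\ge2|\bar\xi|$. If this distance is at most $1/2$, both $|e_i|\ge1/2$, which has probability at most $256w^8$. Otherwise $\lambda(1+\bar\xi^4)=\mathcal O(w^8)$. Hence $\mathbb E[\lambda(1+\bar\xi^4);\,b_1\ne b_2]=\mathcal O(w^8)$.

When $b_1=b_2$, we may take $\bar b=b_1$, and we have $\bar e=(e_1+e_2)/2$ and $t=(e_1-e_2)/\sqrt w$. Independence and (18) give

$$\begin{aligned}\mathbb E[\lambda;\,b_1=b_2=\pm1]&=\tfrac14(1\pm\beta_1)(1\pm\beta_2)+\mathcal O(\sqrt w),\\ \mathbb E[\lambda\bar e;\,b_1=b_2=\pm1]&=\mathcal O(w^{3/2}),\\ \mathbb E[\bar e^4;\,b_1=b_2]&\le0.275w^4+\mathcal O(w^5).\end{aligned} \tag{20}$$

The last line uses $(e_1+e_2)^4\le4(e_1^4+e_2^4+e_1^3e_2+e_1e_2^3)$ and $\mathbb P(b_i=\pm1)\le0.55$.

It follows that $\mathbb E[\lambda]=\frac12(1+\beta_1\beta_2)+\mathcal O(\sqrt w)\ge0.49$, which gives the probability bound. Since $0.275\exp(0.02)/0.49<0.58$, the posterior fourth moment of $\bar e$ is at most $0.6w^4$ for small $w$.

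The posterior mean of $\bar b$ is $(\beta_1+\beta_2)/(1+\beta_1\beta_2)+\mathcal O(\sqrt w)$. The fraction equals $\tanh(\operatorname{artanh}\beta_1+\operatorname{artanh}\beta_2)$. Its magnitude is at most $\beta$ if $\beta_1\beta_2\le0$. Otherwise $\min_i|\beta_i|\le\sqrt w$, and its magnitude is at most $\beta+\sqrt w$.

By (20), $m_\pm=\pm1+\mathcal O(w^{3/2})$. The affine map therefore moves $\bar\xi$ by $\mathcal O(w^{3/2})$ in $L^4$. The new error $e'$ satisfies $\|e'\|_4\le0.6^{1/4}w+\mathcal O(w^{3/2})\le0.9w$. The map can change the sign only when $|\bar\xi|\le1/2$, which has posterior probability $\mathcal O(w^4)$. So the bias changes by $\mathcal O(w^4)$, and $|\mathbb E[e';\,b'=\pm1]|=\mathcal O(w^{5/2})\le(0.9w)^2$. □

**Proposition 12 (Distillation).** *Suppose the model is not log-concave. Given $M$ and $\rho,\eta\in(0,1/2)$, there is a procedure for the ideal experiment that uses $\mathcal O(\log(1/\rho))$ batches and either aborts or returns affine forms $\zeta_1,\dots,\zeta_M$. Its numbers of coordinates and probes, its coefficients, its running time apart from readouts, and the reciprocal of the readout precision it needs are $\mathrm{poly}(M,1/\rho,1/\eta)$.*

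*The probability that all readouts are accurate and the procedure aborts is at most $\eta$. If all are accurate and it does not abort, the $\zeta_i$ are independent given $\mathcal F$, and $B_i=\mathbf 1\{\zeta_i\ge1/2\}$ satisfies*

$$\mathbb E[(\zeta_i-B_i)^2|\mathcal F]\le\rho^2,\qquad\big|\mathbb P(B_i=1|\mathcal F)-\tfrac12\big|\le\rho. \tag{21}$$

*Proof.* A *cell* is a block of coordinates together with an affine form of them. Each observation or probe will involve one cell, or two cells that are then merged. Distinct cells therefore remain independent given $\mathcal F$.

Let $w_j=0.9^jw_0$, where the constant $w_0$ is small enough that $0.01+C\sum_j\sqrt{w_j}\le0.1$. Let $L=\mathcal O(\log(1/\rho))$ be the first index with $w_L\le c\rho$. We assume for now that, at level $j$, the procedure knows the posterior values of $\mathbb P(b=\pm1)$ and $\mathbb E[\xi;\,b=\pm1]$ to within $\mathcal O(w_j^3)$. This applies to each cell and to each fused average.

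*Seeds.* Apply Lemma 10 to many disjoint blocks. Accept a block if its outcomes and readouts lie in a smaller box concentric with $Q$. With accurate readouts, accepted cells are $(w_0,0.01)$-sharp. Acceptance is guaranteed when the true values lie in a still smaller box, which has probability at least $c$.

*Fusion.* At level $j<L$, pair the cells. Negate one form of a pair if the estimated biases have the same sign. Then $\mathbb E[b_1]\mathbb E[b_2]\le w_j$. Make the probe of Lemma 11, accept if $|\hat v|\le0.1$, and rescale the average using its estimated conditional means. With accurate readouts, $|v|\le0.05$ implies acceptance, and acceptance implies $|v|\le0.2$. By induction, the cells at level $L$ are $(w_L,0.1)$-sharp.

*Balancing.* Probe each remaining form $\xi$, and let $\beta$ be the mean of its sign before the probe. The weight $\exp(-(v-\xi)^2/2)$ is within $|e|$ of $\exp(-(v-b)^2/2)$. For $|v|\le1$, the posterior thus has $\mathbb E[e^4]=\mathcal O(w_L^4)$ and

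$$\mathbb E[b]=\tanh(v+\operatorname{artanh}\beta)+\mathcal O(w_L). \tag{22}$$

Accept if $|\hat v+\operatorname{artanh}\hat\beta|\le w_L$, where $\hat\beta$ is the estimate of $\beta$. The density of $v$ is bounded below on $[-1,1]$, so an event of probability at least $cw_L$ guarantees acceptance. For accepted cells, $\zeta=(1+\xi)/2$ satisfies (21).

*Counting.* At each stage, the events that guarantee acceptance are independent given the past. Multiply the number of attempts by the stated lower bound on their probability. Retain half this number of cells, and abort if fewer are accepted. By Chernoff's bound, $C^{L+1}w_L^{-1}(M+\log((L+2)/\eta))$ initial blocks leave $M$ cells, with abort probability at most $\eta$. This number is polynomial.

Each level multiplies the coefficients by at most a constant, so they are polynomial too. We also abort if a coefficient or the running time exceeds its bound, which can happen only after an inaccurate readout.

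*Computing the posteriors.* For each cell, we store a law on the grid of mesh $\delta_0$ in $[-1/\delta_0,1/\delta_0]$. Call this table *$(a,\theta)$-close* if it can be coupled with the posterior of the form so that the two differ by at most $a$ outside an event of probability $\theta$.

Closeness is stable under reweighting. Suppose that on the good event $\Omega$ of such a coupling, the true and computed weights $\lambda,\lambda'\in[0,1]$ differ by at most $\gamma$. Reweight the coupling by

$$\mathbf 1_\Omega\,\frac{\min(\lambda,\lambda')}{\max(\mathbb E[\lambda],\mathbb E[\lambda'])}. \tag{23}$$

The resulting measure has mass at least $1-(\theta+\gamma)/\mathbb E[\lambda]$. Its marginals are dominated by the two reweighted laws, so it extends to a coupling of them.

A seed has a constant number of coordinates, and its weight is bounded, with mean bounded below on $Q$. The weight is $\mathrm{poly}(R)$-Lipschitz where all $|x_i|\le R$, and the complement has probability $\mathcal O(R^{-4})$. Summing over a product of the laws $\mu_\delta$, with $\delta$ and the readout precision a suitable power of $\delta_0$, gives a $(\delta_0,\delta_0)$-close table in time $\mathrm{poly}(1/\delta_0)$.

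An accepted fusion has the weight $\exp(-(v-t)^2/2)$, with $t$ as in Lemma 11. Its mean is bounded below, and it is $\mathcal O(w_L^{-1/2})$-Lipschitz in $(v,\xi_1,\xi_2)$. We update by summing over pairs of table entries, rescaling and rounding. This changes $(a,\theta)$ to at most $(Ca,\ C\theta+Caw_L^{-1/2})$. Throughout the $L$ levels, both parameters are at most $\mathrm{poly}(1/\rho)\delta_0$. They are at most $w_L^3$ if $\delta_0$ is a small enough power of $\rho$.

Finally, on $\{|e|\le1/2\}$ the functions $\mathbf 1\{b=\pm1\}$ and $\xi\mathbf 1\{b=\pm1\}$ agree with fixed bounded Lipschitz functions of $\xi$. The complement contributes $\mathcal O(w_j^4)$ to their expectations. The tables therefore give the required posterior values to within $\mathcal O(w_j^3)$, which closes the induction. □
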